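\documentclass[a4paper,12pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\spec}{spec}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}

\newtheorem{Th}{Theorem}[section]
\newtheorem{proposition}[Th]{Proposition}
\newtheorem{lem}[Th]{Lemma}
\newtheorem{cor}[Th]{Corollary}
\theoremstyle{definition}
\newtheorem{rmk}[Th]{Remark}

\title[Gaps and Outliers in Spearman Spectra]{Sharp thresholds for gaps and outliers in Spearman spectra under scale-mixture dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}
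\subjclass[2020]{60B20, 62H20}
\keywords{Spearman correlation matrices, scale mixtures, exact separation, interlacing}

\begin{document}

\begin{abstract}
Consider the Spearman correlation matrix of $T$ independent observations $x_t=\sigma_t\xi_t\in\R^N$ with continuous marginals, where $\xi_t$ has i.i.d.\ symmetric coordinates, the scales $\sigma_t$ are i.i.d.\ and independent of the $\xi_t$, and $N/T\to q\in(0,\infty)$. Bouchaud, Bousseyroux, Espana and Smerlak proved that its empirical spectral distribution converges to a generalized Mar\v{c}enko--Pastur law. We determine the limit of the spectrum as a set, and find two sharp thresholds. The spectrum converges to the support of the limiting law for every such model if and only if $q\le1$. That support is an interval for every such model if and only if $q\le 1/4$. For each $q>1$ there are Gaussian scale mixtures with arbitrarily many outliers, although the population Spearman matrix is the identity. At every $q$, each gap of the support contains at most one outlier, and none lies above the support. For the more general latent-variable models of the same authors, outliers above the support can occur at every $q>0$.
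\end{abstract}

\maketitle

\section{Introduction}

The eigenvalues of a large sample correlation matrix are usually read against a null spectrum: those that fall outside the support of the null law are attributed to structure in the population. A limit theorem for the empirical spectral distribution does not justify this practice, because it ignores any $o(N)$ of the $N$ eigenvalues. For sample covariance matrices, the missing step was supplied by Bai and Silverstein \cite{BS98,BS99}, building on the description of the support in \cite{SC95}. Their results also locate the outliers produced by isolated population eigenvalues \cite{BaikS06,BY12}.

Less is known for Spearman's rank correlation. Its limiting spectral distribution (LSD) was found in \cite{BZ08} for independent coordinates and in \cite{WW22} for dependent ones. Normal scale mixtures were considered in \cite{QLY}, in connection with estimating the number of factors. For independent coordinates, the largest eigenvalue has Tracy--Widom fluctuations \cite{Bao19} and linear statistics are asymptotically normal \cite{BLPZ15,CW24}. The work closest to ours is that of Bouchaud, Bousseyroux, Espana and Smerlak \cite{BBES}. For scale mixtures $x_t=\sigma_t\xi_t$ with i.i.d.\ symmetric directional components, whose population Spearman matrix is the identity, they identify the LSD as a generalized Mar\v{c}enko--Pastur law $F_{q,\mu_s}$, where $q=\lim N/T$. This law is the natural null spectrum for uncorrelated returns with a common volatility.

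We ask how far their theorem can be strengthened to a statement about all the eigenvalues. Under their assumptions, and with no moment condition, there are three regimes.
\begin{itemize}
\item If $q\le1/4$, the spectrum converges to the support of $F_{q,\mu_s}$, which is an interval.
\item If $1/4<q\le1$, the spectrum still converges to the support, but the support can have arbitrarily many components.
\item If $q>1$, arbitrarily many eigenvalues can converge to points outside the support. There is at most one such point in each gap, and none above the support.
\end{itemize}
The examples exist for every $q$ in the stated ranges and every atomless symmetric law of the directional components. In particular, they can be taken elliptical.

The proof in \cite{BBES} replaces ranks by population scores. The resulting error is negligible for the LSD, but not in operator norm. We keep it, using the Hoeffding--H\'ajek projection \cite{Hoe48,Haj68}, and obtain an explicit operator $\cK$ that describes the covariance of the ranks given the scales. The passage from $\cK$ to the Spearman matrix rests on known results: the universality theorem of Brailovskaya and van Handel \cite{BvH} and exact separation \cite{BS99}. (See \cite{FMPW} for local laws that relate matrices with independent rows to their row covariance.) The new part is the analysis of $\cK$. Its isolated eigenvalues interlace with the support of $\mu_s$, and an $L^1$ contraction argument shows that none of them can produce an outlier unless $q>1$. Both facts use the monotonicity of $|\sigma\xi|$ in $\sigma$. For the general latent-variable model of \cite{BBES}, which lacks it, we construct outliers at every aspect ratio.

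Section \ref{sec:main} states the main results, Theorems \ref{thm:limit} and \ref{thm:thresholds}. Section \ref{sec:examples} treats solvable models and Student data, and Section \ref{sec:latent} states the result for latent-variable models. The three theorems are proved in Section \ref{sec:proofs}. Shorter proofs and the results quoted from the literature are collected in the Appendix.

\section{Scale-Mixture Model and Main Results}\label{sec:main}

\subsection{Model and Limiting Law}

As in \cite{BBES}, we observe $x_{t,n}=\sigma_t\xi_{t,n}$ for $t\le T$ and $n\le N=N(T)$, where
\begin{enumerate}
\item[(i)] the scales $(\sigma_t)_{t\ge1}$ are independent and distributed as a variable $\sigma>0$, of law $\rho$;
\item[(ii)] the $(\xi_{t,n})_{t,n\ge1}$ are independent and distributed as a symmetric real variable $\xi$;
\item[(iii)] the scales are independent of the array $(\xi_{t,n})$;
\item[(iv)] $\sigma\xi$ has a continuous distribution function $F$.
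\end{enumerate}
There are almost surely no ties, so the Spearman matrix can be written as
\begin{equation}\label{eq:Z}
R_N=ZZ^\top,\qquad Z_{n,t}=\sqrt{\frac{3}{T(T^2-1)}}\;\sum_{r=1}^T\sgn(x_{t,n}-x_{r,n}).
\end{equation}
We order eigenvalues as $\lambda_1\ge\lambda_2\ge\cdots$ and write $F^A$ for the empirical spectral distribution of $A$.

Let $\xi'$ be an independent copy of $\xi$. For $a>0$, put
$$
U_a=2F(a|\xi|)-1,\qquad U_a'=2F(a|\xi'|)-1,\qquad s(a)=3\,\E[U_a^2].
$$
The nondecreasing function $s$ is the effective rank variance of \cite{BBES}. Let $\mu_s$ be the law of $s(\sigma)$ and let $\cS\subset[0,3]$ be its support. The variable $U_\sigma$ is uniform on $(0,1)$, and among sets of a given measure $u$, the integral of $3v^2$ is smallest on $(0,u)$. Hence
\begin{equation}\label{eq:cubic}
\int s\,d\rho=1,\qquad \int_A s\,d\rho\ge\rho(A)^3\quad\text{for every Borel set }A.
\end{equation}
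In particular $\mu_s(\{0\})=0$. By \cite[Theorem 2.3]{BBES}, if $N/T\to q\in(0,\infty)$, then $F^{R_N}$ converges almost surely to the law $F_{q,\mu_s}$ whose Stieltjes transform $m(z)=\int(z-x)^{-1}dF_{q,\mu_s}(x)$ solves
$$
z=\frac1{m(z)}+\int\frac{v}{1-qv\,m(z)}\,d\mu_s(v).
$$

We call the connected components of $(0,\infty)\setminus\supp F_{q,\mu_s}$ the \emph{gaps}. To describe them, define for $y\notin\cS$
\begin{equation}\label{eq:Lambda}
\Lambda(y)=qy+y\int\frac{v}{y-v}\,d\mu_s(v),\qquad J(y)=\int\frac{v^2}{(y-v)^2}\,d\mu_s(v),
\end{equation}
so that $\Lambda'=q-J$, and let
\begin{equation}\label{eq:O}
\cO=\{y\in\R\setminus(\cS\cup\{0\}):\ J(y)<q,\ \Lambda(y)>0\}.
\end{equation}
By \cite{SC95}, $\Lambda$ is a homeomorphism from $\cO$ onto the union of the gaps (Lemma \ref{lem:BS}). The condition $\Lambda(y)>0$ is automatic when $y>0$ and $J(y)<q$, because $\Lambda(y)=y\Lambda'(y)+y^2\int v(y-v)^{-2}d\mu_s(v)$. Since $J$ decreases to $0$ on $(\max\cS,\infty)$, the set $\cO\cap(\max\cS,\infty)$ is a half-line. Its image is the unbounded gap.

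\subsection{Rank Covariance Operator}

Define a self-adjoint operator on $L^2(\rho)$ by
\begin{equation}\label{eq:K}
(\cK c)(a)=s(a)c(a)+\int\kappa(a,b)c(b)\,d\rho(b),\qquad \kappa(a,b)=3-6\,\E\max(U_a,U_b').
\end{equation}
Since $|\kappa|\le3$, it is a compact perturbation of multiplication by $s$. Outside $\cS$, its spectrum therefore consists of isolated eigenvalues of finite multiplicity. Let
$$
\Theta=\{\theta\in\cO:\ \theta\text{ is an eigenvalue of }\cK\}.
$$
We call the points of $\Lambda(\Theta)$ the \emph{outliers}. Note that $\cK$ and $J$ do not depend on $q$.

\subsection{Main Theorems}

\begin{Th}\label{thm:limit}
Assume {\rm(i)--(iv)} and $N/T\to q\in(0,\infty)$. Almost surely, the spectrum of $R_N$ converges in Hausdorff distance to
$$
\cE=\supp F_{q,\mu_s}\cup\Lambda(\Theta).
$$
Each gap contains at most one outlier, and the unbounded gap contains none. Almost surely, every sufficiently small neighborhood of an outlier contains exactly one eigenvalue of $R_N$, counted with multiplicity, for all large $T$.
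\end{Th}

\begin{Th}\label{thm:thresholds}
Assume {\rm(i)--(iv)} and $N/T\to q\in(0,\infty)$.
\begin{enumerate}
\item[(a)] If $q\le1$, there is no outlier. Thus $\spec(R_N)\to\supp F_{q,\mu_s}$ almost surely.
\item[(b)] If $q\le1/4$, then $\supp F_{q,\mu_s}$ is an interval.
\end{enumerate}
Both thresholds are sharp. Fix any atomless symmetric law for $\xi$ and any integer $k\ge1$.
\begin{enumerate}
\item[(c)] For every $q>1$, some $\sigma$ taking $k+1$ values gives exactly $k$ outliers.
\item[(d)] For every $q>1/4$, some $\sigma$ taking $k+1$ values gives at least $k$ bounded gaps.
\end{enumerate}
\end{Th}

\begin{rmk}
The outliers come from estimating the marginals. The oracle-score matrix of \cite{BBES}, built from the variables $\sqrt3\,(2F(x_{t,n})-1)$, has the same LSD and no outlier at any $q$. This follows from Proposition \ref{prop:count} below with $\Sigma_T=\diag(s(\sigma_t))$.
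\end{rmk}

\begin{cor}\label{cor:edges}
Under the assumptions of Theorem \ref{thm:limit}, almost surely,
$$
\lambda_1(R_N)\to\max\supp F_{q,\mu_s}=\inf_{y>\max\cS}\Lambda(y),\qquad \lambda_N(R_N)\to\min\supp F_{q,\mu_s}.
$$
If $\cS$ is an interval, there is no outlier at any $q$.
\end{cor}

\begin{proof}
See Appendix \ref{app:edges}.
\end{proof}

\section{Solvable Models and Student Data}\label{sec:examples}

\subsection{Separated regimes}

When the magnitude of an observation reveals its scale, the eigenvalues of $\cK$ are explicit.

\begin{proposition}\label{prop:separated}
Let $|\xi|$ be uniform on $[1,2]$, let $0=u_0<u_1<\dots<u_K=1$, and let $\P(\sigma=2^j)=u_j-u_{j-1}$ for $1\le j\le K$. Then $s(2^j)=u_{j-1}^2+u_{j-1}u_j+u_j^2$, and the nonzero eigenvalues of $\cK$ are
$$
\theta_j=3u_ju_{j+1},\qquad 1\le j\le K-1.
$$
\end{proposition}

\begin{proof}
See Appendix \ref{app:separated}.
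\end{proof}

For $K=2$ and $u_1=p$, Theorem \ref{thm:limit} gives an outlier exactly when
$$
q>\frac{p^3}{(3-p)^2}+\frac{(1+p+p^2)^2}{(1-p)^3},\qquad\text{located at}\quad 3p\left(q+\frac{p^2}{3-p}-\frac{1+p+p^2}{1-p}\right).
$$
The threshold is about $1.69$ for $p=0.1$ and tends to $1$ as $p\to0$. The mechanism is simple here. In each coordinate, an excess of negative signs on the volatile days shifts the ranks of all the calm days together.

\subsection{Finitely many regimes}

Separation is not needed: every nonconstant scale with finitely many values produces outliers when $q$ is large.

\begin{proposition}\label{prop:finite}
Assume {\rm(i)--(iv)} and let $\sigma$ take the values $a_1<\dots<a_K$, $K\ge2$, with probabilities $p_j>0$. Then $\cK$ has $K-1$ nonzero eigenvalues, and
$$
s(a_1)<\theta_1<s(a_2)<\dots<\theta_{K-1}<s(a_K).
$$
Hence there are exactly $K-1$ outliers for every $q>\max_jJ(\theta_j)$. If $K=2$ and $\xi$ is Gaussian,
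$$
\theta_1=\frac6\pi\left(p_2\arcsin\frac{a_1^2}{a_1^2+a_2^2}+p_1\arcsin\frac{a_2^2}{a_1^2+a_2^2}\right).
$$
\end{proposition}

\begin{rmk}
For $K=2$, the number $\theta_1$ is classical. It is the factor by which unequal scales change the asymptotic variance of the Wilcoxon--Mann--Whitney statistic \cite{Pratt64}.
\end{rmk}

\begin{proof}
See Appendix \ref{app:finite}.
\end{proof}

\subsection{Student data}

Let $\xi$ be standard Gaussian and let $\nu/\sigma^2$ have the $\chi^2_\nu$ law. Then $\cS=[0,3]$, as in the binary-spin and beta-copula models of \cite{BBES}, so none of these models has an outlier. As observed in \cite{BBES}, the LSD tends to the Mar\v{c}enko--Pastur law when $\nu\to\infty$. Its right edge follows only up to the threshold $q=1/4$.

\begin{proposition}\label{prop:student}
Under the assumptions of Theorem \ref{thm:limit}, if $\sigma$ is unbounded and $q\ge1/4$, then almost surely
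$$
\lim_{T\to\infty}\lambda_1(R_N)\ge3q+\tfrac32=(1+\sqrt q)^2+2\left(\sqrt q-\tfrac12\right)^2.
$$
For Student data, $\lim_{\nu\to\infty}\lim_{T\to\infty}\lambda_1(R_N)$ equals $(1+\sqrt q)^2$ if $q\le1/4$, and $3q+\frac32$ if $q\ge1/4$.
\end{proposition}

\begin{proof}
See Appendix \ref{app:student}.
\end{proof}

\section{Latent-Variable Dependence Model}\label{sec:latent}

The second model of \cite{BBES} is $x_{t,n}=H(L_t,\eps_{t,n})$, where $(L_t)$ and $(\eps_{t,n})$ are independent i.i.d.\ families and the marginal distribution function $F$ is continuous. Let $\psi(L)$ be the conditional variance of $\sqrt3\,(2F(H(L,\eps))-1)$ given $L$, and let $\mu_\psi$ be its law. If $\psi(L)>0$ almost surely, the LSD is $F_{q,\mu_\psi}$, and the conditional mean may add an eigenvalue of order $N$ \cite[Theorem 4.1 and Remark 4.2]{BBES}. Even when that eigenvalue is set aside, Theorem \ref{thm:thresholds}(a) has no analogue at any aspect ratio.

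\begin{Th}\label{thm:latent}
For every $q\in(0,\infty)$ and $k\ge1$, there exist a model of this form, with $L$ taking finitely many values and $\psi>0$, and a real number $x_*>\max\supp F_{q,\mu_\psi}$, such that $\lambda_2(R_N),\dots,\lambda_{k+1}(R_N)$ all converge almost surely to $x_*$ when $N/T\to q$.
\end{Th}

\section{Proofs of Theorems \ref{thm:limit}, \ref{thm:thresholds} and \ref{thm:latent}}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:limit}}

We condition on the scales and write $\E_\sigma$ for the conditional expectation. Proposition \ref{prop:hajek} approximates $Z$ in operator norm by a sum of small independent matrices. Proposition \ref{prop:cov} shows that the row covariance of this sum is a discretization of $\cK$. Proposition \ref{prop:count} converts eigenvalue counts for the row covariance into counts for $R_N$, and Proposition \ref{prop:interlace} locates the eigenvalues of $\cK$. Throughout, $\|\cdot\|$ is the operator or Hilbert norm, and $\cN_A(I)$ is the rank of the spectral projection of a self-adjoint operator $A$ on $I$.

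Let
$$
g_a(x)=\sqrt3\,\E\sgn(x-a\xi),\qquad g=\int g_a\,d\rho(a)=\sqrt3\,(2F-1).
$$
These functions are odd and nondecreasing. For $x>0$, the quantity
$$
g_a(x)=\sqrt3\,\bigl(\P(a|\xi|<x)+\tfrac12\P(a|\xi|=x)\bigr)
$$
lies in $[0,\sqrt3]$ and is nonincreasing in $a$. Let $\langle\cdot,\cdot\rangle_F$ be the inner product of $L^2(dF)$. Since $2F-1$ is the continuous distribution function of $|\sigma\xi|$ on $[0,\infty)$,
$$
\langle g_a,g_b\rangle_F=3-3\,\E\max(U_a,U_b'),\qquad \E[(gg_b)(a\xi)]+\E[(gg_a)(b\xi)]=3\,\E\max(U_a,U_b').
$$
Integrating the first identity in $b$ and using $\int_0^1\max(u,v)\,dv=(1+u^2)/2$ gives $\langle g_a,g\rangle_F=(3-s(a))/2$. We thus have
\begin{gather}
s(a)=3-2\langle g_a,g\rangle_F,\qquad \kappa(a,b)=2\langle g_a,g_b\rangle_F-3,\label{eq:id1}\\
\kappa(a,b)=\langle g_a,g_b\rangle_F-\E[(gg_b)(a\xi)]-\E[(gg_a)(b\xi)].\label{eq:id2}
\end{gather}
With $e_t$ denoting coordinate vectors, define
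$$
v_{n,t}=\frac1T\sum_{r=1}^Tg_{\sigma_r}(x_{t,n})\,(e_t-e_r)\in\R^T,\qquad \widetilde Z=\frac1{\sqrt T}\sum_{n,t}e_nv_{n,t}^\top,\qquad \Sigma_T=\sum_{t=1}^T\E_\sigma[v_{1,t}v_{1,t}^\top].
$$
Given the scales, the $v_{n,t}$ are independent and centered, and $\|v_{n,t}\|\le\sqrt6$. The rows of $\widetilde Z$ are conditionally i.i.d.\ with covariance $\Sigma_T/T$.

\begin{proposition}\label{prop:hajek}
Almost surely, $\|Z-\widetilde Z\|\to0$.
\end{proposition}

\begin{proof}
For $r\ne t$ let
$$
h^n_{tr}=\sqrt3\,\sgn(x_{t,n}-x_{r,n})-g_{\sigma_r}(x_{t,n})+g_{\sigma_t}(x_{r,n}).
$$
By \eqref{eq:Z}, $Z=(1-T^{-2})^{-1/2}(\widetilde Z+W)$ with $W_{n,t}=T^{-3/2}\sum_{r\ne t}h^n_{tr}$. The Frobenius norm of $\widetilde Z$ is $O(\sqrt T)$, so it suffices to prove $\|W\|\to0$.

Work conditionally on the scales. By symmetry, $h^n_{tr}=-h^n_{rt}$ has mean zero given $x_{t,n}$, and also given $x_{r,n}$. Moreover $|h^n_{tr}|\le3\sqrt3$ and $\E_\sigma(h^n_{tr})^2\le3$. Terms indexed by different pairs $\{t,r\}$ are therefore orthogonal. The rows $w_n$ of $W$ are independent, and $\E_\sigma[w_nw_n^\top]$ has diagonal entries at most $3T^{-2}$ and other entries at most $3T^{-3}$ in modulus. Its norm is at most $6T^{-2}$.

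Given $x_{t,n}$, the variables $(h^n_{tr})_{r\ne t}$ are independent. By Hoeffding's inequality and the Borel--Cantelli lemma, almost surely $\max_{n,t}|W_{n,t}|\le T^{-1}\log T$ for large $T$, and then $\max_n\|w_n\|^2\le T^{-1}\log^2T$. Apply Lemma \ref{lem:chernoff} to the matrices $w_nw_n^\top\mathbf 1\{\|w_n\|^2\le T^{-1}\log^2T\}$. For large $T$, their sum has norm at least $T^{-1/2}$ with probability at most $T(6eNT^{-3/2})^{\sqrt T/\log^2T}$. This is summable, so almost surely $\|W\|^2\le T^{-1/2}$ for large $T$.
\end{proof}

\begin{proposition}\label{prop:cov}
Almost surely, $\limsup\|\Sigma_T\|\le6$, $F^{\Sigma_T}\Rightarrow\mu_s$, and the following holds. If $I$ is a compact interval disjoint from $\cS$ whose endpoints are not eigenvalues of $\cK$, then $\cN_{\Sigma_T}(I)=\cN_{\cK}(I)$ for all large $T$.
\end{proposition}

\begin{proof}
Let $\rho_T$ be the empirical law of $\sigma_1,\dots,\sigma_T$ and $\bar g=\int g_a\,d\rho_T(a)$. Expanding the definition,
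\begin{multline*}
(\Sigma_T)_{tr}=\mathbf 1_{\{t=r\}}\E_\sigma[\bar g(\sigma_t\xi)^2]\\
+\frac1T\left(\int\E_\sigma[(g_{\sigma_t}g_{\sigma_r})(a\xi)]\,d\rho_T(a)-\E_\sigma[(\bar gg_{\sigma_r})(\sigma_t\xi)]-\E_\sigma[(\bar gg_{\sigma_t})(\sigma_r\xi)]\right).
\end{multline*}
The functions $a\mapsto g_a(x)$ and $a\mapsto\E[(g_bg_{b'})(a\xi)]$ are monotone and uniformly bounded. By the Glivenko--Cantelli theorem, replacing $\rho_T$ by $\rho$ changes their integrals by $o(1)$, uniformly in $x,b,b'$. Hence \eqref{eq:id2} gives
\begin{equation}\label{eq:Sigma}
\Bigl\|\Sigma_T-\diag\bigl(s(\sigma_t)\bigr)-\tfrac1T\bigl(\kappa(\sigma_t,\sigma_r)\bigr)_{t,r}\Bigr\|\longrightarrow0\qquad\text{a.s.}
\end{equation}
The last matrix has Frobenius norm at most $3$. This proves the norm bound and, by the Hoffman--Wielandt inequality, the weak convergence.

Fix a rational $\eps>0$. For $a\le b$ we have $\|g_a-g_b\|_1=\|g_a\|_1-\|g_b\|_1$ in $L^1(dF)$. So $(0,\infty)$ splits into finitely many intervals on each of which $\|g_a-g_b\|_1\le\eps$. Discard the $\rho$-null ones, which almost surely contain no $\sigma_t$. In the $j$-th remaining cell choose $a_j$ with $s(a_j)\in\cS$. By \eqref{eq:id1}, rounding the arguments of $s$ and $\kappa$ to these points changes both $\cK$ and the approximation of $\Sigma_T$ in \eqref{eq:Sigma} by $O(\eps)$ in norm.

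Each rounded operator acts as the scalar $s(a_j)$ on mean-zero vectors supported on the $j$-th cell. On vectors that are constant on cells, it is unitarily equivalent to
\begin{equation}\label{eq:M}
M(p)=\bigl(s(a_j)\mathbf 1_{\{j=l\}}+\sqrt{p_jp_l}\,\kappa(a_j,a_l)\bigr)_{j,l},
\end{equation}
where $p$ lists the masses of the cells under $\rho$ or $\rho_T$, respectively. These two matrices differ by $o(1)$.

Write $I^\delta$ for the interval with the same center as $I$ and with half-length increased by $\delta$. If $\|A-A'\|\le\delta$, then $\cN_A(I)\le\cN_{A'}(I^\delta)$. Using this three times in each direction, we get, for an absolute constant $C$, small $\eps$ and large $T$,
$$
\cN_\cK(I^{-C\eps})\le\cN_{\Sigma_T}(I)\le\cN_\cK(I^{C\eps}).
$$
Both bounds equal $\cN_\cK(I)$ when $\eps$ is small.
\end{proof}

The next statement does not refer to the model, and will be used again for Theorem \ref{thm:latent}.

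\begin{proposition}\label{prop:count}
Let $N/T\to q\in(0,\infty)$. Let $X$ be a real $N\times T$ matrix that is a finite sum of independent centered matrices, each of norm at most $CT^{-1/2}$. Suppose that
$$
\E[X_{n,t}X_{n',r}]=T^{-1}\mathbf 1_{\{n=n'\}}(\Sigma_T)_{tr},
$$
where $\sup_T\|\Sigma_T\|<\infty$, $F^{\Sigma_T}\Rightarrow\mu$ and $\mu(\{0\})=0$. Define $\Lambda$ and $\cO$ from $\mu$ as in \eqref{eq:Lambda} and \eqref{eq:O}. Let $y\in\cO$ have a fixed neighborhood that contains no eigenvalue of $\Sigma_T$ for large $T$. If $\|X'-X\|\to0$ almost surely, then almost surely, for all large $T$,
\begin{equation}\label{eq:count}
\cN_{X'X'^\top}\bigl((\Lambda(y),\infty)\bigr)=
\begin{cases}\cN_{\Sigma_T}\bigl((y,\infty)\bigr)&\text{if }y>0,\\ N&\text{if }y<0.\end{cases}
\end{equation}
\end{proposition}

\begin{proof}
Put $x=\Lambda(y)$. Let $Y$ and $Y'$ be copies of $T^{-1/2}G\Sigma_T^{1/2}$, with $G$ as in Lemma \ref{lem:BS}, independent of each other and of $X$. The function built as in \eqref{eq:Lambda} from $N/T$ and $F^{\Sigma_T}$ converges to $\Lambda$, together with its derivative, uniformly near $y$. By Lemma \ref{lem:BS}(a), a fixed neighborhood of $x$ avoids the support of $F_{N/T,F^{\Sigma_T}}$ for large $T$. By parts (b) and (c) of that lemma, there is a deterministic $\delta\in(0,\sqrt x/4)$ such that almost surely, for large $T$, the matrix $Y$ satisfies \eqref{eq:count} and has no singular value within $2\delta$ of $\sqrt x$.

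Closeness of spectra as sets does not control multiplicities, so we interpolate. For fixed $\alpha\in[0,\pi/2]$, let
$$
X_\alpha=X\cos\alpha+Y\sin\alpha,\qquad Y_\alpha=Y'\cos\alpha+Y\sin\alpha.
$$
Given $Y$, the matrix $Y_\alpha$ is Gaussian with the same mean and covariance as $X_\alpha$. Apply Lemma \ref{lem:BvH}, conditionally on $Y$, to the dilation $\left(\begin{smallmatrix}0&X_\alpha\\X_\alpha^\top&0\end{smallmatrix}\right)$. Its parameters satisfy
$$
\varsigma^2\le\max(1,N/T)\|\Sigma_T\|,\qquad \varsigma_*^2\le4\|\Sigma_T\|/T,\qquad R\le CT^{-1/2}.
$$
Taking $u=3\log(N+T)$ there, we find that the spectra of the dilations of $X_\alpha$ and $Y_\alpha$ are almost surely at Hausdorff distance $o(1)$.

Now $Y_\alpha$ has the law of $Y$. So, almost surely, $X_\alpha$ has no singular value within $\delta$ of $\sqrt x$ for large $T$. The case $\alpha=0$ also shows that $\limsup(\|X\|+\|Y\|)$ is bounded by a deterministic constant. We can therefore fix a finite grid of values of $\alpha$, from $0$ to $\pi/2$, along which consecutive matrices $X_\alpha$ eventually differ by less than $\delta$ in norm. By Weyl's inequality, the number of singular values above $\sqrt x$ is constant along the grid. It is thus the same for $Y$ and $X$, and also for $X'$.
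\end{proof}

By \eqref{eq:id1}, $\cK$ annihilates the constants. It therefore preserves $L^2_0=\{c\in L^2(\rho):\int c\,d\rho=0\}$, and every eigenvector with nonzero eigenvalue belongs to $L^2_0$.

\begin{proposition}\label{prop:interlace}
The spectrum of $\cK$ on $L^2_0$ lies in $[\min\cS,\max\cS]$. Each bounded component of $\R\setminus\cS$ contains at most one eigenvalue of $\cK$, counted with multiplicity.
\end{proposition}

\begin{proof}
For $c\in L^2_0$, \eqref{eq:id1} gives
\begin{equation}\label{eq:form}
\langle c,\cK c\rangle=\int sc^2\,d\rho+2\|f_c\|_F^2,\qquad f_c=\int c(a)g_a\,d\rho(a).
\end{equation}
In particular,
\begin{equation}\label{eq:lower}
\langle c,\cK c\rangle\ge\beta\|c\|^2\quad\text{if }c\in L^2_0\text{ is supported on }\{s\ge\beta\}.
\end{equation}
Although the last term in \eqref{eq:form} is nonnegative, the matching upper bound also holds:
\begin{equation}\label{eq:upper}
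\langle c,\cK c\rangle\le\alpha\|c\|^2\quad\text{if }c\in L^2_0\text{ is supported on }A=\{s\le\alpha\}.
\end{equation}
To see this, assume $A\ne\emptyset$ and let $g_*$ be the odd function equal to $\inf_{a\in A}g_a(x)$ for $x>0$. It is a monotone limit of functions $g_a$ with $a\in A$, so $3-2\langle g_*,g\rangle_F\le\alpha$ by \eqref{eq:id1}. As $c$ has mean zero, $f_c=\int_Ac(a)(g_a-g_*)\,d\rho(a)$. On $(0,\infty)$ we have $0\le g_a-g_*\le g_a$ for $a\in A$, and the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:CS}
f_c^2\le\int_A(g_a-g_*)\,d\rho(a)\int_Ac(a)^2(g_a-g_*)\,d\rho(a)\le g\int_Ac(a)^2(g_a-g_*)\,d\rho(a).
\end{equation}
All three expressions are even in $x$. Integrating against $dF$ yields $2\|f_c\|_F^2\le\int c^2(\alpha-s)\,d\rho$, which is \eqref{eq:upper}. The choices $\beta=\min\cS$ and $\alpha=\max\cS$ prove the first claim.

Now let $(\alpha,\beta)$ be a bounded component of $\R\setminus\cS$, with midpoint $z$ and half-length $d$. We use a standard argument for block operators. Suppose that eigenvectors with eigenvalues in $(\alpha,\beta)$ span a space of dimension two. This space lies in $L^2_0$ and contains some $c\ne0$ with $\int_{\{s\le\alpha\}}c\,d\rho=0$. Then $c_-=c\mathbf 1_{\{s\le\alpha\}}$ and $c_+=c-c_-$ both belong to $L^2_0$. By \eqref{eq:lower} and \eqref{eq:upper},
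$$
\langle c_+-c_-,(\cK-z)c\rangle=\langle c_+,(\cK-z)c_+\rangle-\langle c_-,(\cK-z)c_-\rangle\ge d\|c\|^2.
$$
This is impossible, since $\|c_+-c_-\|=\|c\|$ and $\|(\cK-z)c\|<d\|c\|$.
\end{proof}

We now prove Theorem \ref{thm:limit}. The preimage of a gap in $\cO$ is an interval, so it lies in one component of $\R\setminus\cS$. By Proposition \ref{prop:interlace}, each gap contains at most one outlier, the corresponding eigenvalue of $\cK$ is simple and positive, and the unbounded gap contains no outlier. In particular $\cE$ is compact.

Let $x=\Lambda(y)$, with $y\in\cO$, be a rational point of $(0,\infty)\setminus\cE$. Then $y$ is not in the spectrum of $\cK$. By Propositions \ref{prop:hajek} and \ref{prop:cov}, Proposition \ref{prop:count} applies conditionally on the scales, with $X=\widetilde Z$ and $X'=Z$. Almost surely, its conclusion holds for all such $x$. If $x<x'$ are two of them in the same gap, with preimages $y<y'$, then for large $T$
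$$
\cN_{R_N}\bigl((x,x']\bigr)=\cN_{\Sigma_T}\bigl((y,y']\bigr)=\cN_\cK\bigl([y,y']\bigr)=\#\bigl(\Lambda(\Theta)\cap[x,x']\bigr).
$$
For negative $y$ and $y'$, all these numbers are zero. If $x$ lies in the unbounded gap, then $y>\max\cS$, and in the same way $R_N$ eventually has no eigenvalue above $x$.

It remains to consider the origin, using Lemma \ref{lem:BS}(b). If $q\ge1$, then $0\in\cE$. If $q<1$ and $x<\min\supp F_{q,\mu_s}$, then $y<0$, and by \eqref{eq:count} all $N$ eigenvalues eventually exceed $x$.

Thus $\spec(R_N)$ is eventually contained in any neighborhood of $\cE$, and each outlier attracts exactly one eigenvalue. Every point of $\supp F_{q,\mu_s}$ is a limit of eigenvalues, by the weak convergence proved in \cite{BBES}. Since $\cE$ is compact, Hausdorff convergence follows. \qed

\subsection{Proof of Theorem \ref{thm:thresholds}}

Part (a) follows from Theorem \ref{thm:limit} and the next proposition, because an outlier requires $J(\theta)<q$.

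\begin{proposition}\label{prop:L1}
If $\theta\notin\cS\cup\{0\}$ is an eigenvalue of $\cK$, then $\int s\,|s-\theta|^{-1}d\rho\ge1$. Consequently $J(\theta)\ge1$.
\end{proposition}

\begin{proof}
Let $B(a,b)=6\,\E(U_b'-U_a)_+$. This kernel is nonnegative and nonincreasing in $a$. Since $U_\sigma$ is uniform,
\begin{equation}\label{eq:Bmass}
\int B(a,b)\,d\rho(a)=3\,\E[U_b^2]=s(b).
\end{equation}
Also $\kappa(a,b)=3-6\,\E U_a-B(a,b)$, so that
\begin{equation}\label{eq:generator}
(\cK c)(a)=s(a)c(a)-\int B(a,b)c(b)\,d\rho(b),\qquad c\in L^2_0.
\end{equation}
Let $c\in L_0^2$ be an eigenvector for $\theta$. By Proposition \ref{prop:interlace}, $\theta>0$. The function $r=s/|s-\theta|$ is bounded $\rho$-almost everywhere, and \eqref{eq:generator} gives
\begin{equation}\label{eq:pointwise}
s(a)|c(a)|\le r(a)\int B(a,b)|c(b)|\,d\rho(b).
\end{equation}

Suppose that $\bar r=\int r\,d\rho<1$. On $\{s<\theta\}$ the function $r$ increases with $s$, and on $\{s>\theta\}$ it exceeds $1$, hence $\bar r$. So $r-\bar r$ changes sign only once: it is nonpositive on the initial interval $A=\{a:s(a)\le\theta\bar r/(1+\bar r)\}$ and positive outside it. For each $b$ there is a constant $\beta$ such that $B(\cdot,b)\ge\beta$ on $A$ and $B(\cdot,b)\le\beta$ outside $A$. Therefore
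$$
\int(r(a)-\bar r)B(a,b)\,d\rho(a)=\int(r(a)-\bar r)\bigl(B(a,b)-\beta\bigr)\,d\rho(a)\le0.
$$
By \eqref{eq:Bmass}, this reads $\int r(a)B(a,b)\,d\rho(a)\le\bar r\,s(b)$. Integrating \eqref{eq:pointwise} now gives
$$
\int s|c|\,d\rho\le\bar r\int s|c|\,d\rho.
$$
This is a contradiction, because $s>0$ almost everywhere and $c\ne0$. Hence $\bar r\ge1$, and $J(\theta)=\int r^2d\rho\ge\bar r^2\ge1$.
\end{proof}

\noindent\emph{Proof of} (b). Let $q\le1/4$, and suppose that some $x\notin\supp F_{q,\mu_s}$ lies between two points of the support. Then $x=\Lambda(y)$ with $y\in\cO$. We have $y>0$ by Lemma \ref{lem:BS}(b), and $y<\max\cS$ because $x$ is not in the unbounded gap. We show that $J(y)>1/4$, which contradicts $y\in\cO$.

Let $u=\rho(s<y)\in[0,1)$. The function $v\mapsto v^2/(y-v)^2$ exceeds $1$ on $(y,\infty)$, which settles the case $u=0$. Let $u>0$. By \eqref{eq:cubic}, the mean of $s$ on $\{s<y\}$ is at least $u^2$, and $(1-u)y\le1-u^3$. Thus $0<y-u^2\le1+u$. The same function is convex and increasing on $[0,y)$, so Jensen's inequality gives
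$$
J(y)\ge\frac{u^5}{(y-u^2)^2}+1-u\ge\frac{u^5}{(1+u)^2}+1-u=\frac14+\frac{(1-u)^2(4u^3+8u^2+8u+3)}{4(1+u)^2}>\frac14.
$$

\medskip
\noindent\emph{Proof of} (c). Choose $\delta\in(0,1/3)$ with $(1-3\delta)^{-2}<q$. Consider first the model of Proposition \ref{prop:separated}, with $K=k+1$ and $u_j=\delta^{K-j}$ for $j\ge1$. Since $u_l^2\le s(2^l)\le3u_l^2$,
$$
s(2^l)\le\delta\theta_j\quad\text{for }l\le j,\qquad s(2^l)\ge\frac{\theta_j}{3\delta}\quad\text{for }l>j.
$$
Hence $\theta_j\notin\cS$ and $J(\theta_j)\le(1-3\delta)^{-2}<q$ for all $j\le k$.

Now let $\xi$ have the prescribed law, and let $\Phi$ be the continuous distribution function of $|\xi|$. Let $\sigma=D^j$ with probability $p_j=u_j-u_{j-1}$. As $D\to\infty$,
$$
U_{D^j}=\sum_lp_l\,\Phi(D^{j-l}|\xi|)\longrightarrow u_{j-1}+p_j\Phi(|\xi|)\qquad\text{a.s.}
$$
The limit is uniform on $(u_{j-1},u_j)$, as is $U_{2^j}$ in the separated model. So the values of $s$, and the matrix \eqref{eq:M} that represents $\cK$, converge to those of the separated model. For large $D$, all $k$ nonzero eigenvalues of $\cK$ are therefore distinct and lie in $\cO$.

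\medskip
\noindent\emph{Proof of} (d). The function $s_0(a)=3\,\E[\Phi(a|\xi|)^2]$ is continuous and nondecreasing, with $s_0(1)=1$ and $s_0(\infty)=3$. Since $1+q^{-1/2}<3$, we can choose $a_j>1$ and $y_j$ such that
$$
1+q^{-1/2}<y_1<s_0(a_1)<y_2<\dots<y_k<s_0(a_k).
$$
Take $\rho=(1-\eps)\delta_1+\frac\eps k\sum_j\delta_{a_j}$. As $\eps\to0$, we have $s\to s_0$ uniformly and $J(y_j)\to(y_j-1)^{-2}<q$. For small $\eps$, the $y_j$ thus belong to $\cO$ and lie in distinct bounded components of $\R\setminus\cS$. Their images lie in $k$ distinct bounded gaps. \qed

\subsection{Proof of Theorem \ref{thm:latent}}

We first build a block from two symmetric laws whose magnitudes are not stochastically ordered. Let $\nu_1$ be uniform on $\{3/7<|z|<5/7\}$ and $\nu_2$ uniform on the rest of $(-1,1)$. The mixture $\frac27\nu_1+\frac57\nu_2$ is uniform on $(-1,1)$, and both laws have variance $1/3$.

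Suppose that each observation has i.i.d.\ coordinates of law $\nu_1$ or $\nu_2$, chosen with probabilities $2/7$ and $5/7$. Define $U_j$, $g_j$, $s$ and $\kappa$ as before, with $\nu_j$ in place of the law of $a\xi$. The identities \eqref{eq:id1} and \eqref{eq:id2} and Proposition \ref{prop:hajek} use only symmetry and the continuity of $F$, so they still hold. So does \eqref{eq:Sigma}, where convergence of the two empirical frequencies replaces the Glivenko--Cantelli theorem.

Here $s(1)=s(2)=1$, and $U_1$ is uniform on $(3/7,5/7)$, so $\kappa(1,1)=3-6\cdot\frac{13}{21}=-\frac57$. Since $\cK$ annihilates the constants, testing it on the indicator of the first regime shows that its other eigenvalue is
$$
\frac{s(1)+\frac27\kappa(1,1)}{5/7}=\frac{39}{35}.
$$
By \eqref{eq:Sigma} and \eqref{eq:M}, the matrix $\Sigma_T$ of this block has one eigenvalue tending to $39/35$ and one tending to $0$. The others tend uniformly to $1$.

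Next, fix a small $\eta>0$ and a finite probability vector $(w_i)$ with $w_1=\dots=w_{k+1}=\eta$ and $0<w_i\le\eta^2$ for $i>k+1$. Let $L=(i,j)$ have independent components, with laws $(w_i)$ and $(\frac27,\frac57)$. Let $H((i,j),\cdot)$ be $2i$ plus the quantile function of $\nu_j$, and let $\eps$ be uniform on $(0,1)$. Then $F$ is linear with slope $w_i/2$ on $(2i-1,2i+1)$, so $\psi(i,j)=w_i^2>0$.

Condition on $(L_t)$, and let $T_i$ be the number of observations whose first component is $i$. The rank of such an observation is its rank within this group plus $\sum_{l<i}T_l$. Let $P$ be an $(N-1)\times N$ matrix whose rows are orthonormal and orthogonal to the constant vector. After permuting columns,
$$
PZ=P\,\bigl[\omega_1Z^{(1)},\ \omega_2Z^{(2)},\ \dots\bigr],\qquad \omega_i^2=\frac{T_i(T_i^2-1)}{T(T^2-1)},
$$
where the $Z^{(i)}$ are the matrices \eqref{eq:Z} of independent blocks with $T_i$ observations. Replacing each $Z^{(i)}$ by $\widetilde Z^{(i)}$ changes $PZ$ by $o(1)$ in norm. The result satisfies the hypotheses of Proposition \ref{prop:count}, with $N-1$ rows, $\mu=\mu_\psi$ and
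$$
\Sigma_T=\bigoplus_i\frac{T_i^2-1}{T^2-1}\,\Sigma^{(i)}_{T_i}.
$$
The $k+1$ largest eigenvalues of $\Sigma_T$ tend to $\theta=\frac{39}{35}\eta^2$, and the others are at most $\eta^2+o(1)$. Moreover $\max\supp\mu_\psi=\eta^2<\theta$, and for small $\eta$
$$
J(\theta)\le(k+1)\,\eta\left(\frac{35}4\right)^2+\left(\frac{\eta^2}{1-\eta^2}\right)^2<q.
$$
So $x_*=\Lambda(\theta)$ lies in the unbounded gap. Applying \eqref{eq:count} on both sides of $\theta$ shows that the $k+1$ largest eigenvalues of $PR_NP^\top$ converge to $x_*$. By Cauchy interlacing, so do $\lambda_2(R_N),\dots,\lambda_{k+1}(R_N)$. \qed

\section{Appendix}

\subsection{Proof of Corollary \ref{cor:edges}}\label{app:edges}
There is no outlier above the support, by Theorem \ref{thm:limit}. There is none below it either: for $q\le1$ there are no outliers at all, and for $q>1$ the support contains $0$. The function $\Lambda$ is strictly convex on $(\max\cS,\infty)$ and maps the half-line where $\Lambda'>0$ onto the unbounded gap, which gives the formula for the right edge. If $\cS$ is an interval, then $\Theta=\emptyset$ by Proposition \ref{prop:interlace}.

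\subsection{Proof of Proposition \ref{prop:separated}}\label{app:separated}
The variable $U_{2^j}$ is uniform on $(u_{j-1},u_j)$, which gives $s(2^j)$. The right-hand side of \eqref{eq:generator} defines an operator on all of $L^2(\rho)$. It agrees with $\cK$ on $L^2_0$, and its range lies in $L^2_0$ by \eqref{eq:Bmass}. It therefore has the same eigenvalues as $\cK$. It is triangular, because $B(2^j,2^l)=0$ for $l<j$. As $B(2^j,2^j)=u_j-u_{j-1}$, its diagonal entries are $s(2^j)-(u_j-u_{j-1})^2=3u_{j-1}u_j$.

\subsection{Proof of Proposition \ref{prop:finite}}\label{app:finite}
By (iv), $\xi$ is atomless. Let $a<b$ be two values of $\sigma$. Then $g_b(b|\xi|)>0$ almost surely, and
$$
\E[(g_a-g_b)(b|\xi|)]=\sqrt3\,\P\bigl(|\xi|\le|\xi'|<(b/a)|\xi|\bigr)>0.
$$
The function $(g_a-g_b)g_b$ is nonnegative, and $dF$ dominates a positive multiple of the law of $b\xi$. Hence $\langle g_a-g_b,g_b\rangle_F>0$. By \eqref{eq:id1}, $s(b)-s(a)\ge2\rho(\{b\})\langle g_a-g_b,g_b\rangle_F>0$.

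A nonzero $c\in L^2_0$ is nonzero at two values at least. If it is supported on $\{a_j,\dots,a_K\}$, then $\langle c,\cK c\rangle>s(a_j)\|c\|^2$ by \eqref{eq:form}. If it is supported on $\{a_1,\dots,a_{j+1}\}$, repeat \eqref{eq:CS} with this set as $A$ and with $g_*=g_{a_{j+1}}$. The factor $g$ on the right can then be replaced by $g-p_{j+1}g_*$, and the positivity just proved gives $\langle c,\cK c\rangle<s(a_{j+1})\|c\|^2$. These two subspaces of $L^2_0$ have dimensions $K-j$ and $j$, so the min--max principle gives $s(a_j)<\theta_j<s(a_{j+1})$.

For $K=2$, let $c$ be the indicator of $a_1$. Since $\cK$ annihilates the constants, \eqref{eq:id2} gives
\begin{align*}
p_1p_2\,\theta_1=\langle c,\cK c\rangle&=\E\bigl[\bigl(c(\sigma)g(\sigma\xi)-p_1g_{a_1}(\sigma\xi)\bigr)^2\bigr]\\
&=p_1p_2^2\,\E[g_{a_2}(a_1\xi)^2]+p_2p_1^2\,\E[g_{a_1}(a_2\xi)^2].
\end{align*}
For Gaussian $\xi$, the arcsine formula for the correlation of signs gives $\E[g_b(a\xi)^2]=\frac6\pi\arcsin\frac{a^2}{a^2+b^2}$.

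\subsection{Proof of Proposition \ref{prop:student}}\label{app:student}
Since $s(a)\to3$ as $a\to\infty$, an unbounded $\sigma$ has $\max\cS=3$. For $y>3$, Jensen's inequality gives $\Lambda(y)\ge\Lambda_0(y):=qy+y/(y-1)$. The infimum of $\Lambda_0$ on $(3,\infty)$ is $(1+\sqrt q)^2$ for $q\le1/4$ and $3q+\frac32$ for $q\ge1/4$. Corollary \ref{cor:edges} gives the lower bounds. For Student data, as $\nu\to\infty$, we have $\sigma\to1$ in probability and $F$ converges uniformly to the normal distribution function. Hence $\mu_s\Rightarrow\delta_1$ and $\Lambda(y)\to\Lambda_0(y)$ for each $y>3$, which gives the matching upper bound.

\subsection{Useful Lemmas}

The first lemma combines \cite[Theorems 4.1 and 4.2]{SC95} and \cite[Theorem 1.2]{BS99}; see also \cite[Section 2]{BaikS06}. The ratio $c$ in these references is our $1/q$, and we have multiplied their eigenvalues by $N/T$.

\begin{lem}\label{lem:BS}
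Let $q>0$ and let $\mu\ne\delta_0$ be a compactly supported probability measure on $[0,\infty)$. Define $F_{q,\mu}$, $m$, $\Lambda$ and $\cO$ as in Section \ref{sec:main}, with $\mu$ in place of $\mu_s$.
\begin{enumerate}
\item[(a)] $\Lambda$ is a homeomorphism from $\cO$ onto $(0,\infty)\setminus\supp F_{q,\mu}$, with inverse $y(x)=1/(qm(x))$.
\end{enumerate}
Assume also that $\mu(\{0\})=0$ and $N/T\to q$. Let $\Sigma_T\ge0$ be deterministic $T\times T$ matrices of bounded norm with $F^{\Sigma_T}\Rightarrow\mu$. Let $S_N=T^{-1}G\Sigma_TG^\top$, where $G$ is the $N\times T$ corner of an infinite array of independent standard Gaussian variables.
\begin{enumerate}
\item[(b)] If $q<1$, then $x_0=\min\supp F_{q,\mu}>0$, $\lambda_N(S_N)\to x_0$ almost surely, and $y(x)<0$ exactly for $x\in(0,x_0)$. If $q\ge1$, then $y(x)>0$ for all $x$ in its domain; in particular $0\in\supp F_{q,\mu}$.
\item[(c)] Suppose that $[x-2\delta,x+2\delta]\subset(0,\infty)$ avoids the support of $F_{N/T,F^{\Sigma_T}}$ for large $T$, and that $y(x)>0$. Then almost surely, for large $T$, $S_N$ has no eigenvalue in $[x-\delta,x+\delta]$ and $\cN_{S_N}((x,\infty))=\cN_{\Sigma_T}((y(x),\infty))$.
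\end{enumerate}
\end{lem}

\begin{lem}[Spectrum universality, {\cite[Section 2.2.1]{BvH}}]\label{lem:BvH}
Let $A=A_0+\sum_{i=1}^nA_i$, where all matrices are $d\times d$ and self-adjoint, $A_0$ is deterministic, and $A_1,\dots,A_n$ are independent and centered with $\|A_i\|\le R$. Let $A'$ be a self-adjoint Gaussian matrix whose entries have the same means and covariances as those of $A$. Put
$$
\varsigma^2=\|\E(A-A_0)^2\|,\qquad \varsigma_*^2=\sup_{\|v\|=\|w\|=1}\E|\langle v,(A-A_0)w\rangle|^2.
$$
There is a universal constant $C$ such that, for all $u\ge0$, the Hausdorff distance between $\spec(A)$ and $\spec(A')$ exceeds $C(\varsigma_*u^{1/2}+R^{1/3}\varsigma^{2/3}u^{2/3}+Ru)$ with probability at most $de^{-u}$.
\end{lem}

\begin{lem}[Matrix Chernoff bound, {\cite[Theorem 1.1]{Tropp}}]\label{lem:chernoff}
Let $A_1,\dots,A_n$ be independent positive semidefinite $d\times d$ matrices with $\|A_i\|\le R$ and $\|\sum_i\E A_i\|\le M$. Then, for $u\ge eM$,
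$$
\P\Bigl(\Bigl\|\sum_iA_i\Bigr\|\ge u\Bigr)\le d\,(eM/u)^{u/R}.
$$
\end{lem}

\end{document}
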